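\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\CE}{\mathrm{CE}}

\title{Exponentially many premium jumps in a hybrid reinsurance\\ and investment game with $n$ insurers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Zhou, Xiao, Gao and Zhong studied a differential game in which a reinsurer quotes one premium to two competing insurers. They described the equilibrium by ten cases and remarked that $n$ insurers would give $1+3(2^n-1)$. We ask how much of this complexity can appear in a single market with constant coefficients. We keep their exponential utilities and memory conditions, and consider a Black--Scholes asset, nonnegatively correlated claims and equilibria in deterministic strategies. For every $n\ge4$ we construct a market whose unique equilibrium premium jumps at least $2^{n-3}$ times, by amounts bounded away from zero, and serves at least $2^{n-3}$ different sets of insurers. This is nearly optimal: in every market the smallest equilibrium premium has $O(2^n\log^*n)$ jumps. The construction needs either unequal peer weights or claim covariances that do not come from a single common shock. With equal weights and a single shock, the upper bound falls to $O(n^3\log^*n)$. The examples are finely tuned, and the reinsurer gains very little from the jumps. They rest on limit pricing, a regime that the ten cases miss even for two insurers. The construction also shows that computing equilibrium values to a prescribed number of digits is \#P-hard.
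\end{abstract}

\section{Introduction}

A reinsurer that quotes one premium to several insurers also decides which of them will be its clients. If the insurers compare their wealth with that of their rivals, each one's demand depends on what the others buy. The best premium and the set of clients may then change as the terminal date approaches, even when all coefficients are constant.

\citet{CS} modelled the relation between one reinsurer and one insurer as a Stackelberg differential game. Competition through relative performance was studied by \citet{BSYY} for two insurers and by \citet{GLX} for many. \citet{Bai} combined the two features in a hybrid game with two insurers and bounded memory. Their Theorem~1 has ten cases, according to who buys reinsurance and whether the premium is at its floor, at its cap or at a stationary point. Their Remark~2 puts the number of cases for $n$ insurers at $1+3(2^n-1)$. Their numerical example passes through just two cases, so one may suspect that the long list only reflects the way the solution is written.

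Recent results support this suspicion. \citet{HKa} treat $n$ insurers who compare themselves with the population average and share one common claim noise. They show that retentions have a threshold structure in the premium, and they replace exponential enumeration by a quadratic-time procedure. \citet{HKb} obtain a polynomial bound for any fixed number of premium classes by means of a hyperplane arrangement. Both papers use constant strategies and a zero interest rate, so the equilibrium does not evolve in time. We know of no earlier bounds on the number of changes along an equilibrium path.

Related questions arise in pricing on networks. \citet{CBO} compute an optimal uniform price in polynomial time for a demand system similar to ours. \citet{CLS} show that two freely varying prices can produce exponentially many patterns of buyers. \citet{HS} construct Bertrand networks in which the mixed equilibrium with prescribed revenues has exponentially many price intervals. Our setting offers less freedom. There is one price, an optimizing seller chooses it, and we allow only arbitrarily weak interaction between the buyers.

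This paper shows that exponential complexity is nevertheless present in the hybrid game, and determines its size almost exactly. Throughout, utilities are exponential, the risky asset is a geometric Brownian motion, claims are nonnegatively correlated, and the memory conditions of \citet{Bai} hold. Equilibria are taken in deterministic strategies, as theirs is for this asset. There are four contributions.

(1) We construct markets with $n$ insurers in which the unique equilibrium premium has at least $2^{n-3}$ jumps and at least $2^{n-3}$ client sets occur (Theorem~\ref{lower}). One version has a single common shock and unequal peer weights. Another has equal peer weights and a more general covariance matrix.

(2) The smallest equilibrium premium always has $O(2^n\log^*n)$ jumps (Theorem~\ref{upper}), so the lower bound is sharp up to an iterated logarithm. The bound becomes polynomial if the market has both a single shock and equal peer weights, or if expected claims are equal.

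(3) More generally, a market with $m+3$ insurers can make its premium follow the sign of any ReLU network with $m$ units, up to a prescribed tolerance (Theorem~\ref{embed}). Hence computing equilibrium values to high precision is \#P-hard (Corollary~\ref{hard}).

(4) The mechanism is limit pricing: the reinsurer charges exactly enough to keep one insurer out. We show that this regime can occur with two insurers and is absent from the ten cases of \citet{Bai}.

Several tools are borrowed. Iterating the tent map with a small network is the device of \citet{Tel}. Imitating a feed-forward network by symmetric weights on decreasing scales is known from Hopfield networks \citep[see][]{SO}. \citet{HS} also use a large rank-one matrix to make the weights of a game positive. Encodings of satisfiability in ReLU networks appear in \citet{FGZ} and \citet{BCCW}. The new step is to make the reinsurer's own optimal premium cancel the rank-one part and then reveal the output of the network.

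Section~\ref{model} sets up the game. Section~\ref{solution} states the results and treats special cases. Section~\ref{sens} discusses how sensitive the examples are, and Section~\ref{concl} concludes. The longer proofs are in the appendices.

\section{Model setup}\label{model}

Fix a horizon $T>0$ and a filtered probability space satisfying the usual conditions. Insurers are indexed by $i,j\in\{1,\dots,n\}$, where $n\ge2$, and the reinsurer by $L$.

\subsection{Claims and financial assets}

The cumulative claims of insurer $i$ are $a_it-\sigma_iW_i(t)$, where $a_i>0$. The Brownian motion $(\sigma_iW_i)_{i\le n}$ has a positive definite covariance matrix $\Sigma$ with nonnegative entries and $\Sigma_{ii}=\sigma_i^2$.

The market has a \emph{single common shock} if $\Sigma_{ij}=\tilde\lambda\mu_i\mu_j$ for $i\ne j$. This is the covariance in \citet{Bai}, where $\mu_i>0$ is the mean claim size and $\tilde\lambda$ is the intensity of the shock. In our examples with a single shock, $\tilde\lambda=1$ and
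\begin{equation}\label{real}
0<\mu_i<a_i\le\sigma_i^2/\mu_i .
\end{equation}
They therefore arise from the compound Poisson model of that paper, with claim intensity $\lambda_i=a_i/\mu_i>1$ and second claim moment $\sigma_i^2/\lambda_i\ge\mu_i^2$.

Insurer $i$ has safety loading $\theta_i>0$. It retains a proportion $q_i(t)\in[0,1]$ of its claims and cedes $D_i(t)=1-q_i(t)$. All insurers face the same premium
\[
p(t)\in[c_F,\bar c],\qquad c_F=\max_i(1+\theta_i)a_i,\qquad \bar c=(1+\bar\theta)\max_ia_i,\qquad \bar\theta>\max_i\theta_i .
\]

The interest rate is $r_0$. The risky asset is a geometric Brownian motion with drift $r$ and volatility $\sigma>0$, driven by a Brownian motion $W$ independent of the claims. Put $\vartheta=(r-r_0)/\sigma$. This is the zero-elasticity case of the CEV asset in \citet{Bai}. The elasticity does not enter their equations for the premium and the retentions.

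\subsection{Wealth processes with delay}

Company $l\in\{1,\dots,n,L\}$ has wealth $X_l$, constant before time $0$, and invests the amount $b_l$ in the risky asset. Its memory parameters are $h_l,\alpha_l>0$ and $\eta_l\in(0,1)$, and $Y_l(t)=\int_{-h_l}^0e^{\alpha_ls}X_l(t+s)\,ds$. The wealth equations are
\begin{align*}
dX_i&=\big[\theta_ia_i-(p-a_i)D_i+A_iX_i+B_iY_i+C_iX_i(t-h_i)\big]dt+q_i\sigma_i\,dW_i+\sigma b_i(\vartheta\,dt+dW),\\
dX_L&=\Big[\sum_i(p-a_i)D_i+A_LX_L+B_LY_L+C_LX_L(t-h_L)\Big]dt+\sum_iD_i\sigma_i\,dW_i+\sigma b_L(\vartheta\,dt+dW).
\end{align*}
We impose the conditions of \citet{Bai}:
\[
A_l=r_0-B_l-C_l,\qquad C_l=\eta_le^{-\alpha_lh_l},\qquad B_l=(\alpha_l+A_l+\eta_l)\eta_l,
\]
and $A_i+\eta_i$ has the same value $\varrho$ for all insurers. Define
\[
\varphi(t)=e^{\varrho(T-t)},\qquad \varphi^L(t)=e^{(A_L+\eta_L)(T-t)},\qquad v=1/\varphi,\qquad \psi=\varphi^L/\varphi .
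\]
Since $dY_l=[X_l-\alpha_lY_l-e^{-\alpha_lh_l}X_l(t-h_l)]dt$, the variables $\xi_l=X_l(T)+\eta_lY_l(T)$ satisfy
\begin{align}
\xi_i&=\xi_i^0+\int_0^T\varphi\,\big\{[\theta_ia_i-(p-a_i)D_i]dt+q_i\sigma_i\,dW_i+\sigma b_i(\vartheta\,dt+dW)\big\},\label{xii}\\
\xi_L&=\xi_L^0+\int_0^T\varphi^L\Big\{\sum_iD_i[(p-a_i)dt+\sigma_i\,dW_i]+\sigma b_L(\vartheta\,dt+dW)\Big\},\label{xiL}
\end{align}
where $\xi_l^0=e^{(A_l+\eta_l)T}(X_l(0)+\eta_lY_l(0))$.

\subsection{The hybrid game problem}

Write $\CE^\gamma(\xi)=-\gamma^{-1}\log E[e^{-\gamma\xi}]$. With risk aversions $\gamma_L,\gamma_i>0$, the companies maximize
\[
\CE_L=\CE^{\gamma_L}(\xi_L),\qquad \CE_i=\CE^{\gamma_i}\Big(\xi_i-\sum_jk_{ij}\xi_j\Big).
\]
This is the same as maximizing the expected utilities $-\gamma_l^{-1}e^{-\gamma_l\CE_l}$. The peer weights satisfy $k_{ij}\ge0$, $k_{ii}=0$ and $\sum_jk_{ij}<1$. The market has \emph{equal peer weights} if $k_{ij}=k_i/(n-1)$ for $j\ne i$, where $k_i$ may depend on $i$. For $n=2$ these are the objectives of \citet{Bai} with $k_1,k_2<1$.

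\begin{definition}
A strategy is \emph{admissible} if it is progressively measurable, respects the bounds on $p$ or $q_i$, and has $E\int_0^Tb_l^2\,dt<\infty$. A \emph{schedule} is a deterministic admissible strategy. Schedules that agree at almost every time are identified.
\end{definition}

\begin{definition}
A \emph{response} to a schedule $(p,b_L)$ is a profile of insurers' schedules from which no insurer can profitably deviate to any admissible strategy. An \emph{equilibrium} is a schedule $(p,b_L)$ together with a response that maximizes $\CE_L$ among all such pairs.
\end{definition}

\section{Solution to the hybrid game and its complexity}\label{solution}

\subsection{Equilibrium strategy and value functions}

We begin with the usual reduction to a static problem at each date. Put
\[
\Gamma_i=\gamma_i\sigma_i^2,\qquad H_{ij}=\gamma_ik_{ij}\Sigma_{ij},\qquad \tau_i=\Gamma_i-\sum_jH_{ij}.
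\]

\begin{proposition}\label{static}
For every $t\in[0,T]$ and $p\in[c_F,\bar c]$, the system
\begin{equation}\label{fp}
\Gamma_iD_i=\Big(\tau_i-v(t)(p-a_i)+\sum_jH_{ij}D_j\Big)^+,\qquad i=1,\dots,n,
\end{equation}
has a unique solution $D(t,p)$. It lies in $[0,1]^n$, is nonincreasing in $p$, and is a continuous piecewise affine function of $(v,vp)$. Every schedule of the reinsurer has a unique response, in which the insurers cede $D(t,p(t))$. The equilibrium premiums are exactly the schedules that maximize
\begin{equation}\label{Pi}
\Pi(t,p)=\sum_iv(t)(p-a_i)D_i(t,p)-\frac{\gamma_L\psi(t)}2D(t,p)^\top\Sigma D(t,p)
\end{equation}
for almost every $t$. In equilibrium,
\begin{equation}\label{value}
\CE_L=\xi_L^0+\frac{\vartheta^2T}{2\gamma_L}+\int_0^T\varphi(t)\varphi^L(t)\max_p\Pi(t,p)\,dt .
\end{equation}
If the insurers apply the rule \eqref{fp} to random premiums too, no admissible strategy gives the reinsurer more.
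\end{proposition}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The \emph{client set} at $(t,p)$ is $\{i:D_i(t,p)>0\}$. Let $p^*(t)$ be the smallest maximizer of $\Pi(t,\cdot)$. We call $p^*$ the \emph{smallest equilibrium premium}. A \emph{jump} is a time at which its left and right limits differ.

\subsection{The number of premium jumps}

At a fixed date the client sets are nested in $p$, so there are at most $n+1$ of them. Over time there can be far more.

For the examples in this subsection and the next, fix any horizon and any financial market. Give all companies the same memory parameters, chosen so that $\varrho>0$. For instance, $r_0=\eta=0.05$, $\alpha=0.5$ and $h=2$ will do. Then $\psi=1$ and $0<v\le1$. Set $\gamma_L=1$ and $\theta_i=1/2$, and fix an integer $\bar\theta\ge\varphi(0)$.

For $n=m+3\ge4$, the \emph{reference market} has $k_{ij}=0$, $\Sigma_{ij}=\mu_i\mu_j$ for $i\ne j$, and the parameters in Table~\ref{ref}. A market is \emph{$\zeta$-close} to it if every $a_i$, $\gamma_i$, $\Sigma_{ij}$ and $k_{ij}$ is within $\zeta$ of its reference value.

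\begin{table}[ht]
\centering
\caption{The parameter values of the reference market.}\label{ref}
\begin{tabular}{lccccc}
\toprule
Insurer & $a_i$ & $\mu_i$ & $\sigma_i^2$ & $\gamma_i$ & $\Gamma_i$\\
\midrule
$1,\dots,m$ & $22$ & $120/7$ & $480$ & $1/32$ & $15$\\
$m+1$ & $22$ & $20$ & $480$ & $1/32$ & $15$\\
$n-1$ & $22$ & $2$ & $48$ & $1/3$ & $16$\\
$n$ & $22$ & $2$ & $48$ & $1/2$ & $24$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{lower}
For every $n\ge4$ and $\zeta>0$ there is a market with $n$ insurers, $\zeta$-close to the reference market, such that:
\begin{enumerate}[(i)]
\item the equilibrium is unique;
\item the equilibrium premium has at least $2^{n-3}$ jumps of size greater than $2$;
\item at least $2^{n-3}$ different client sets occur in equilibrium, each on a time interval of positive length.
\end{enumerate}
The market can be chosen to have a single common shock. Alternatively, it can be chosen to have equal peer weights.
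\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

Let $\log^*N$ be the least $k\ge1$ such that applying $\log_2$ to $N$ a total of $k$ times gives at most $1$.

\begin{theorem}\label{upper}
In any market of Section~\ref{model}, let $N$ be the number of client sets that occur on $[0,T]\times[c_F,\bar c]$. Then $p^*$ is continuous outside a finite set, has one-sided limits everywhere, and has at most $CN\log^*N$ jumps, where $C$ is an absolute constant. In particular, it has $O(2^n\log^*n)$ jumps.
\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\begin{remark}
By Theorem~\ref{lower}(iii), one equilibrium path can visit an eighth of all subsets of the insurers. The order $2^n$ in Remark~2 of \citet{Bai} therefore cannot be reduced by discarding the client sets that a given market never uses.
\end{remark}

\subsection{Premiums that follow a prescribed network}

A \emph{ReLU network with $m$ units} is a list of affine functions
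\[
\ell_i(v,y)=c_i+f_iv+\sum_{j<i}g_{ij}y_j,\qquad i=1,\dots,m+1 .
\]
For an input $v$, define successively $z_i(v)=\ell_i(v,y(v))$ and $y_i(v)=z_i(v)^+$ for $i\le m$. The output is $F(v)=\ell_{m+1}(v,y(v))$. The coefficients may have either sign.

\begin{theorem}\label{embed}
Let a ReLU network with $m\ge1$ units and a number $\zeta\in(0,1/4]$ be given. There are a number $s>0$ and two markets with $n=m+3$ insurers, both $\zeta$-close to the reference market, one with a single common shock and the other with equal peer weights. In each of them the following hold for all $t$.
\begin{enumerate}[(i)]
\item There is a number $\bar u(t)$ with $|\bar u(t)-15|\le\zeta$ such that every maximizer of $\Pi(t,\cdot)$ is one of
\[
p^-(t)=22+\bar u(t)\varphi(t),\qquad p^+(t)=22+18\varphi(t).
\]
\item $\Pi(t,p^+(t))=3$ and $|\Pi(t,p^-(t))-3+sF(v(t))|\le s\zeta$. Thus only $p^+$ is optimal when $F>\zeta$, and only $p^-$ is optimal when $F<-\zeta$.
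\item At $p^+(t)$ the only client is insurer $n$. At $p^-(t)$ insurers $n-1$ and $n$ are clients and insurer $m+1$ is not. At $p^-(t)$ an insurer $i\le m$ is a client if $z_i(v(t))>\zeta$, and is not if $z_i(v(t))<-\zeta$.
\end{enumerate}
If the network and $\zeta$ are rational, then $s$ and all $a_i,\gamma_i,\Sigma_{ij},k_{ij}$ are rational and computable in polynomial time.
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

The idea is as follows. Insurer $m+1$ pays too little for the risk it would add to the reinsurer's book. The premium $p^-$ is the lowest one at which it buys nothing, and we call this a \emph{limit price}. When insurer $j$ buys more, the limit price rises in proportion to $H_{m+1,j}$. The net effect on insurer $i$ is then $H_{ij}-H_{m+1,j}$, which can have either sign although $H\ge0$. This lets insurers $1,\dots,m$ act as the units of the network. Insurers $n-1$ and $n$ create a tie between $p^-$ and the distant premium $p^+$, and the output of the network breaks the tie.

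\begin{corollary}\label{hard}
Fix rational values of the horizon, the financial and memory parameters and a common initial wealth, with $\varrho>0$. Given rational $a_i,\gamma_i,\Sigma_{ij},k_{ij}$ and an integer $K$ in unary, it is \#P-hard to compute the equilibrium value of $\CE_L$ to within $2^{-K}$. The same holds for computing $\CE_n$ in some equilibrium. Both statements hold among markets with a single common shock, and also among markets with equal peer weights.
\end{corollary}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

\subsection{Special cases}

\textbf{Special case 1: equal expected claims.} If all $a_i$ equal $a$, then $D$ is a nonincreasing function of the single variable $v(p-a)$. Hence $N\le n+1$, and $p^*$ has $O(n\log^*n)$ jumps by Theorem~\ref{upper}.

\medskip\noindent
\textbf{Special case 2: a single common shock and equal peer weights.} Here $H_{ij}=\chi_i\mu_j$ for $j\ne i$, with $\chi_i\ge0$. Following \citet{HKb}, we treat the aggregate $G=\sum_j\mu_jD_j$ as an extra coordinate. Equation \eqref{fp} is equivalent to
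\[
(\Gamma_i+\chi_i\mu_i)D_i=(\tau_i+a_iv-vp+\chi_iG)^+ .
\]
The client set is thus determined by the position of $(v,vp,G)$ relative to $n$ planes in $\mathbb R^3$. Such an arrangement has $O(n^3)$ faces, so $p^*$ has $O(n^3\log^*n)$ jumps. For large $n$, the two alternatives in Theorem~\ref{lower} therefore cannot be imposed together.

\medskip\noindent
\textbf{Special case 3: limit pricing with two insurers.} Take $\tilde\lambda=\gamma_L=1$, $k_1=k_2=0$, $\theta_1=\theta_2=1/28$, $\bar\theta=1/4$, and
\[
(a_1,\mu_1,\sigma_1^2,\gamma_1)=(28,12,400,\tfrac1{200}),\qquad (a_2,\mu_2,\sigma_2^2,\gamma_2)=(10,2,48,\tfrac12).
\]
Then \eqref{real} holds and $[c_F,\bar c]=[29,35]$. At $t=T$ we have $D_1=(30-p)^+/2$ and $D_2=(34-p)^+/24$, so
\[
\Pi(T,p)=\begin{cases}\frac83-\frac23(30-p)-\frac{613}{12}(30-p)^2,&29\le p\le30,\\[2pt]
3-\frac1{12}(p-28)^2,&30\le p\le34,\\[2pt]
0,&34\le p\le35.\end{cases}
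\]
The unique maximizer is the limit price $p=30$, with $q_1=1$ and $q_2=5/6$.

In Theorem~1 of \citet{Bai}, only Cases (2)--(4) allow $q_1=1>q_2$. They give the premiums $35$, $29$ and $28$, so none of the ten cases gives the equilibrium. The one-sided slopes at $p=30$ are $2/3$ and $-1/3$. The coefficients and breakpoints of $\Pi$ depend continuously on $(t,k_1,k_2)$. Hence the omission persists for $t$ near $T$ and small positive $k_1,k_2$.

\section{Sensitivity analysis}\label{sens}

\subsection{Sensitivity to the model parameters}

The reference market belongs to both Special case 1 and Special case 2. By Theorem~\ref{lower}, neither polynomial bound extends to a neighbourhood of its class, however small.

The exponential number of jumps does persist on a neighbourhood of each example. In the market of Appendix~\ref{appD}, every maximizer has $v(p-22)$ within $1/4$ of $15$ or $18$. At $2^m+1$ fixed times the maximizer is unique and alternates between these two ranges. The set of maximizers is upper semicontinuous in time and in the parameters, and $[0,T]$ is compact. In every sufficiently close market the maximizers therefore stay within $1/3$ of $15$ or $18$ and alternate in the same way. So $p^*$ still has $2^m$ jumps of size greater than $2$. This neighbourhood may be extremely small, and we make no claim about typical markets.

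\subsection{Sensitivity of the companies to the jumps}

Table~\ref{two} compares the two premiums in Theorem~\ref{embed}. Insurer $n-1$ enters or leaves the market at every switch, and the retention of insurer $n$ moves by about $1/8$. These effects do not shrink as $n$ grows.

\begin{table}[ht]
\centering
\caption{The two regimes, with errors of at most $\zeta$ in the first row.}\label{two}
\begin{tabular}{cccc}
\toprule
Premium & $v(p-22)$ & $q_{n-1}$ & $q_n$\\
\midrule
$p^-$ & $15$ & $15/16$ & $5/8$\\
$p^+$ & $18$ & $1$ & $3/4$\\
\bottomrule
\end{tabular}
\end{table}

The reinsurer, in contrast, is almost indifferent. In the market of Appendix~\ref{appD}, charging $p^+$ throughout lowers $\CE_L$ by at most $2s\int_0^T\varphi^2dt$, and $s\le2^{-m^2}$. The lower bound is thus a statement about exact equilibria. The examples also have $\gamma_L>\gamma_i$. The hypotheses of \citet{Bai} allow this, although their numerical example has the opposite order.

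\section{Conclusion}\label{concl}

For equilibria in deterministic strategies of the game in Section~\ref{model}, the findings are as follows.
(1) The largest possible number of jumps of the smallest equilibrium premium lies between $2^{n-3}$ and $O(2^n\log^*n)$.
(2) A single common shock and equal peer weights together make this number polynomial, but neither does so alone.
(3) Computing equilibrium values to high precision is \#P-hard.
(4) A complete list of regimes must include limit prices, even for two insurers.

Two questions remain open. One is whether the factor $\log^*n$ is needed. The other is the exact polynomial order in Special case 2.

\appendix

\section{Proof of Proposition \ref{static}}\label{appA}

Write $(\sigma_iW_i)_i=\Sigma^{1/2}\mathcal B$, so that $(\mathcal B,W)$ is a standard Brownian motion. We use the following form of the entropy inequality.

\begin{lemma}\label{ent}
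Let $f,g,\pi$ be progressively measurable, with $f$ and $g$ bounded and $E\int_0^T\pi^2dt<\infty$. For a constant $\xi^0$, let
\[
\xi=\xi^0+\int_0^Tf\,dt+\int_0^Tg^\top d\mathcal B+\int_0^T\pi(\vartheta\,dt+dW).
\]
If $f-\frac\gamma2|g|^2\le\bar f$ for a bounded measurable deterministic function $\bar f$, then
\[
\CE^\gamma(\xi)\le\xi^0+\frac{\vartheta^2T}{2\gamma}+\int_0^T\bar f\,dt .
\]
For deterministic $f,g,\pi$, equality holds if and only if $f-\frac\gamma2|g|^2=\bar f$ and $\pi=\vartheta/\gamma$ almost everywhere.
\end{lemma}

\begin{proof}
Let $Z=dQ/dP$ be the terminal value of the stochastic exponential of $-\gamma\int g^\top d\mathcal B-\vartheta W$. Its integrands are bounded, so $Z\in L^2(P)$. By Cauchy--Schwarz, $E^Q(\int\pi^2dt)^{1/2}<\infty$. Hence $\int\pi(\vartheta\,dt+dW)$ is a $Q$-martingale. Jensen's inequality and Girsanov's theorem give
\[
\CE^\gamma(\xi)\le E^Q[\xi+\gamma^{-1}\log Z]=\xi^0+E^Q\int_0^T\Big(f-\gamma|g|^2+\frac\gamma2|g|^2+\frac{\vartheta^2}{2\gamma}\Big)dt .
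\]
In the deterministic case $\xi$ is Gaussian, and $\CE^\gamma(\xi)=\xi^0+\int_0^T(f-\frac\gamma2|g|^2+\vartheta\pi-\frac\gamma2\pi^2)dt$.
\end{proof}

\textbf{Step 1.} In terms of $q_i=1-D_i$, system \eqref{fp} reads
\begin{equation}\label{fpq}
q_i=\min\Big\{1,\ \Gamma_i^{-1}\Big(v(p-a_i)+\sum_jH_{ij}q_j\Big)\Big\}.
\end{equation}
Since $\sigma_iH_{ij}/\Gamma_i\le k_{ij}\sigma_j$, the right side is a contraction of $\mathbb R^n$ in the norm $\max_i\sigma_i|q_i|$. It preserves $[0,1]^n$ and is nondecreasing in $q$ and $p$. This gives existence, uniqueness, continuity and monotonicity.

Put $w=vp$. For a set $S$ of insurers, the same estimate shows that the linear system
\begin{equation}\label{lin}
\Gamma_iD_i=\tau_i+a_iv-w+\sum_jH_{ij}D_j\quad(i\in S),\qquad D_i=0\quad(i\notin S)
\end{equation}
has a unique solution $D^S(v,w)$, which is affine. By the Neumann series, $\partial_wD_i^S<0$ for $i\in S$. The client set equals $S$ exactly when
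\begin{equation}\label{cell}
D^S_i>0\quad(i\in S),\qquad \tau_i+a_iv-w+\sum_jH_{ij}D^S_j\le0\quad(i\notin S),
\end{equation}
and then $D=D^S$. So $D$ is piecewise affine.

\textbf{Step 2.} Fix a premium schedule and schedules for all insurers but $i$. Apply Lemma~\ref{ent} to $\xi_i-\sum_jk_{ij}\xi_j$, using \eqref{xii}. Up to deterministic terms that do not involve $q_i$,
\[
f-\frac{\gamma_i}2|g|^2=\varphi^2\Big[\Big(v(p-a_i)+\sum_jH_{ij}q_j\Big)q_i-\frac{\Gamma_i}2q_i^2\Big].
\]
Because $p>a_i$, the unique maximizer on $[0,1]$ is \eqref{fpq}. Thus a schedule of insurer $i$ is optimal among all admissible strategies if and only if, almost everywhere, \eqref{fpq} holds and
\[
b_i-\sum_jk_{ij}b_j=\frac{\vartheta}{\gamma_i\sigma\varphi}.
\]
This linear system has a unique solution since $\sum_jk_{ij}<1$. Hence the response exists and is unique.

\textbf{Step 3.} Insert $D(t,p(t))$ into \eqref{xiL}. Then $f-\frac{\gamma_L}2|g|^2=\varphi\varphi^L\Pi(t,p(t))$, whether or not $p$ is deterministic. Lemma~\ref{ent} with $\bar f=\varphi\varphi^L\max_p\Pi$ gives the remaining claims. The bound is attained because $p^*$ is lower semicontinuous, and hence measurable. \qed

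\section{Proof of Theorem \ref{upper}}\label{appB}

We use the following theorem of \citet{Sz}; see also \citet{SA}. For each $k$ there is a constant $C_k$ with this property. If a sequence on $K$ symbols has no two equal adjacent terms, and no subsequence of length $k$ alternating between two distinct symbols, then its length is at most $C_kK\log^*K$.

\textbf{Step 1: a tiling with few corners.} Suppose that $\varrho\ne0$. The points $(v,w)=(v(t),v(t)p)$ fill a trapezoid. By \eqref{cell}, the $N$ client sets partition it into convex sets, each defined by finitely many linear inequalities. The closures of those with nonempty interior are convex polygons that tile the trapezoid. By continuity, $D=D^S$ on the whole tile of $S$.

The tiles have at most $6N+4$ corners in total. To see this, consider a point that is a corner of $k\ge1$ tiles and is not a vertex of the trapezoid. Either their angles there sum to $2\pi$ and $k\ge3$, or they sum to $\pi$ and $k\ge2$. In both cases their exterior angles sum to at least $k\pi/3$. At each of the four vertices of the trapezoid, the exterior angles sum to at least $(k-1)\pi/3$. The sum of all exterior angles is at most $2\pi N$, which gives the bound.

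Cut each tile along the lines $v=\text{const}$ through its corners. This yields $O(N)$ pieces. Since $v(t)$ is monotone, each piece has the form
\[
t\in I,\qquad w_-(v(t))\le w\le w_+(v(t)),
\]
where $I$ is a closed interval and $w_\pm$ are affine. If $\varrho=0$, then $v=1$ and \eqref{cell} defines $N$ intervals of $w$. Their closures serve as the pieces, with $I=[0,T]$.

\textbf{Step 2: candidates.} On a piece with client set $S$,
\[
\Pi=\sum_i(w-a_iv)D_i^S-\tfrac12\gamma_L\psi\,(D^S)^\top\Sigma D^S .
\]
This is zero if $S$ is empty. Otherwise it is a strictly concave quadratic in $w$, because $\partial_wD^S_i<0$ for $i\in S$. Its smallest maximizer on the piece is therefore $w_-$, $w_+$ or, for nonempty $S$, the stationary point.

These points and their profits are rational functions of $(v,\psi)$ of bounded degree, whose denominators do not vanish. A polynomial of bounded degree in $(v(t),\psi(t))$ is a linear combination of boundedly many real exponentials in $t$. By Rolle's theorem it either vanishes identically or has boundedly many zeros. All these bounds are absolute.

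In particular, the stationary point lies in the piece during boundedly many closed time intervals. Treating these intervals separately, we obtain $O(N)$ \emph{candidates}. Each is a continuous feasible premium on a closed time interval, and at every time one of them equals $p^*$.

\textbf{Step 3: the sequence of winners.} Rank the candidates available at time $t$ first by higher profit, then by lower premium, and then by a fixed order. The winner equals $p^*(t)$. Remove the endpoints of all domains, and the isolated zeros of all pairwise differences of profits and of premiums. This removes finitely many times, and the winner is constant on each remaining interval. The claims about continuity and limits follow.

List the winners in order of time and merge adjacent repetitions. Every jump is a change of winner. By Step 2, two candidates exchange ranks boundedly many times on their common domain. In an alternation between two winners, all terms but the first and the last occur in the common domain, because domains are intervals. Alternations thus have bounded length, and the list has length $O(N\log^*N)$. Finally, $N\le2^n$. \qed

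\section{Proof of Theorem \ref{embed}}\label{appC}

Let $U\ge1$ be the least integer that bounds the absolute values of the coefficients of the network. In this appendix $O(x)$ denotes a quantity of absolute value at most $(nU)^{Cn}x$, for an absolute constant $C$, uniformly in time. Put
\[
\kappa=\zeta(nU)^{-C'n},\qquad \varepsilon=\kappa^2,
\]
where the absolute integer constant $C'$ is large enough for the estimates below.

\textbf{Step 1: the parameters.} Keep all $\sigma_i^2$, the value $\mu_{m+1}=20$, and the parameters of insurers $n-1$ and $n$ as in the reference market. In particular, these two insurers have zero peer weights. Set
\begin{equation}\label{mu}
\mu_1=\dots=\mu_m=\mu,\qquad\text{where}\qquad \mu\Big(\frac78+\frac{2\kappa}{24+5\kappa}\Big)=15 .
\end{equation}
Thus $\mu=120/7+O(\kappa)$. Define a symmetric matrix by
\[
E_{ij}=E_{ji}=\frac{15\,\varepsilon^{i-j}g_{ij}}{\kappa\mu}\qquad(j<i\le m+1),
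\]
with all other entries zero. Then $E_{ij}=O(\kappa)$. For $i\le m+1$ and $j\ne i$, set
\begin{equation}\label{par}
\begin{gathered}
\delta_i=15\varepsilon^{m+i}f_i,\qquad a_i=22+\delta_i,\qquad \tau_i=15-\tfrac78\kappa+15\varepsilon^{m+i}c_i,\\
H_{ij}=\kappa\mu_j(1+E_{ij}),\qquad \gamma_i=\frac1{480}\Big(\tau_i+\sum_{j\ne i}H_{ij}\Big).
\end{gathered}
\end{equation}
We define the off-diagonal covariances, and the peer weights of insurers $i\le m+1$, in one of two ways:
\begin{align*}
&\text{single common shock:}&\Sigma_{ij}&=\mu_i\mu_j,&k_{ij}&=\frac{\kappa(1+E_{ij})}{\gamma_i\mu_i};\\
&\text{equal peer weights:}&\Sigma_{ij}&=\mu_i\mu_j(1+E_{ij}),&k_{ij}&=\frac{\kappa}{\gamma_i\mu_i}.
\end{align*}
In both markets $\gamma_ik_{ij}\Sigma_{ij}=H_{ij}$ and $\Gamma_i-\sum_jH_{ij}=\tau_i$. So \eqref{par} agrees with the notation of Section~\ref{solution}.

All parameters are within $O(\kappa)$ of their reference values. Hence the markets are $\zeta$-close, the covariances and weights are nonnegative, $\sum_jk_{ij}<1$, and \eqref{real} holds. The matrix $\Sigma$ is positive definite, since it is within $O(\kappa)$ of $(\mu_i\mu_j)+\operatorname{diag}(\sigma_i^2-\mu_i^2)$ and $\sigma_i^2-\mu_i^2\ge44$. For rational input, these formulas give rational parameters in polynomial time.

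Fix $t$ and use the variable $u=v(p-22)$. Its range is an interval of positive numbers that contains $[14,19]$. By \eqref{fp},
\[
D_{n-1}=(1-u/16)^+,\qquad D_n=(1-u/24)^+,
\]
and for $i\le m+1$,
\begin{equation}\label{R}
\Gamma_iD_i=(R_i-u)^+,\qquad R_i=\tau_i+\delta_iv+\sum_jH_{ij}D_j .
\end{equation}
Both $\Gamma_i$ and $R_i$ are $15+O(\kappa)$. The function $R_{m+1}-u$ is continuous and strictly decreasing in $u$. Let $\bar u=15+O(\kappa)$ be its zero. Then $D_{m+1}>0$ exactly when $u<\bar u$.

\textbf{Step 2: there are only two possible maximizers.} The terms of \eqref{Pi} that involve only insurers $n-1$ and $n$ add up to
\[
\Pi_0(u)=u(D_{n-1}+D_n)-24D_{n-1}^2-24D_n^2-4D_{n-1}D_n .
\]
Substituting their demands gives
\[
\Pi_0(u)=\begin{cases}3-\frac1{12}(u-15)-\frac14(u-15)^2,&u\le16,\\[2pt]
3-\frac1{12}(u-18)^2,&16\le u\le24,\\[2pt]
0,&u\ge24.\end{cases}
\]
For $u\ge16$, \eqref{R} shows that no insurer $i\le m+1$ buys, so $\Pi=\Pi_0$. On this range the unique maximizer is $u=18$. It has profit $3$ and client set $\{n\}$.

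For $u\le16$ put $M(u)=2(D_{n-1}+D_n)=\frac78-\frac5{24}(u-15)$. In both markets,
\begin{equation}\label{split}
\Pi=\Pi_0(u)+\sum_{i\le m+1}\big(u-\delta_iv-\mu_iM(u)\big)D_i-\frac12\sum_{i,j\le m+1}\Sigma_{ij}D_iD_j .
\end{equation}
We differentiate in $u$, away from the finitely many kinks. If $D_i=0$, then $D_i'=0$. If $D_i>0$, then $\Gamma_i|D_i'|=1+\sum_jH_{ij}|D_j'|$. It follows first that $\max_j|D_j'|\le1/14$, and then that $|D_i'|=1/15+O(\kappa)$ for every client $i\le m+1$. From \eqref{split},
\begin{equation}\label{der}
\partial_u\Pi=\Pi_0'(u)+\sum_{i\le m+1}\Big(1+\frac{5\mu_i}{24}\Big)D_i+\sum_{i\le m+1}\beta_i|D_i'|,
\end{equation}
where
\[
\beta_i=\mu_iM(u)-u+\delta_iv+\sum_{j\le m+1}\Sigma_{ij}D_j .
\]

Suppose that $u<\bar u$. Then $\Pi_0'(u)\ge-\frac1{12}-O(\kappa)$, and the first sum in \eqref{der} is nonnegative. Since $\mu_iM(u)-u$ decreases in $u$, we have $\beta_i\ge\frac78\mu_i-15-O(\kappa)$. This lower bound is $-O(\kappa)$ for $i\le m$ and $\frac52-O(\kappa)$ for $i=m+1$. Insurer $m+1$ is a client, so
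\[
\partial_u\Pi\ge-\tfrac1{12}+\tfrac52\cdot\tfrac1{15}-O(\kappa)\ge\tfrac1{24}.
\]

Suppose that $\bar u<u<16$. Then $D_{m+1}=0$, and \eqref{R} gives $D_i=O(\kappa)$ for $i\le m$. If such an insurer is a client, then $\bar u<u<R_i$, so $u=15+O(\kappa)$ and $\beta_i=O(\kappa)$. Both sums in \eqref{der} are therefore $O(\kappa)$, and
\[
\partial_u\Pi\le-\tfrac1{12}+O(\kappa)\le-\tfrac1{24}.
\]
Thus $\bar u$ is the unique maximizer on $u\le16$. This proves (i).

\textbf{Step 3: demands at the limit price.} Evaluate everything at $u=\bar u$, where $D_{m+1}=0$. Put
\[
\Lambda=\sum_{j\le m}D_j,\qquad \hat y_j=\varepsilon^{-m-j}D_j\quad(j\le m).
\]
For $i\le m+1$, define
\begin{align}
J_i&=15\varepsilon^{m+i}(c_i+f_iv)+\kappa\mu\sum_{j\le m}E_{ij}D_j\nonumber\\
&=15\varepsilon^{m+i}\Big[\ell_i(v,\hat y)+\sum_{i<j\le m}\varepsilon^{2(j-i)}g_{ji}\hat y_j\Big].\label{J}
\end{align}
By \eqref{par},
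\begin{equation}\label{ubar}
\bar u=R_{m+1}=15-\tfrac78\kappa+\kappa M(\bar u)+\kappa\mu\Lambda+J_{m+1},
\end{equation}
and $R_i-\bar u=J_i-J_{m+1}-\kappa\mu D_i$ for $i\le m$. The common aggregate has cancelled. Equation \eqref{R} now gives
\[
(\Gamma_i+\kappa\mu)D_i=(J_i-J_{m+1})^+ .
\]
Dividing by $\varepsilon^{m+i}$ and using \eqref{J}, we obtain
\begin{equation}\label{sim}
\hat y_i=\frac{15}{\Gamma_i+\kappa\mu}\Big(\ell_i(v,\hat y)+O(\varepsilon)(1+\|\hat y\|)\Big)^+,\qquad i\le m,
\end{equation}
where $\|\cdot\|$ is the maximum norm. The prefactor is $1+O(\kappa)$.

Let $y=y(v)$ be the values of the units of the network. Since $0<v\le1$, induction gives $\|y\|\le2U(1+U)^m=O(1)$. By \eqref{sim},
\[
|\hat y_i-y_i|\le U\sum_{j<i}|\hat y_j-y_j|+O(\kappa)(1+\|\hat y\|).
\]
Another induction gives
\[
\|\hat y-y\|\le(1+U)^m\,O(\kappa)\,(1+\|y\|+\|\hat y-y\|).
\]
For $C'$ large the last term can be absorbed on the left, so $\hat y=y+O(\kappa)$. The expression inside the positive part in \eqref{sim} is therefore $z_i(v)+O(\kappa)$. Together with Step 2, this proves (iii).

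\textbf{Step 4: profit at the limit price.} Inserting the formula for $M$ into \eqref{ubar} gives
\[
\frac{\bar u-15}{12}=\frac{2(\kappa\mu\Lambda+J_{m+1})}{24+5\kappa}.
\]
By Step 3, $\bar u-15$ and all $D_i$ and $\delta_i$ with $i\le m$ are $O(\varepsilon^{m+1})$. Keeping the first-order terms in \eqref{split},
\[
\Pi=3-\frac{\bar u-15}{12}+\Big(15-\frac78\mu\Big)\Lambda+O(\varepsilon^{2m+2}).
\]
The terms in $\Lambda$ cancel exactly by \eqref{mu}. Also $J_{m+1}=15\varepsilon^{2m+1}(F(v)+O(\kappa))$. Hence
\[
\Pi(t,p^-(t))=3-s\big(F(v)+O(\kappa)\big),\qquad s=\frac{30\,\varepsilon^{2m+1}}{24+5\kappa}.
\]
This proves (ii). \qed

\section{Proof of Theorem \ref{lower}}\label{appD}

\textbf{Step 1: the network.} For $x\in[0,1]$ define
\begin{equation}\label{tent}
z_1=2x-1,\qquad z_{k+1}=1-2|z_k|=1+2z_k-4z_k^+ .
\end{equation}
By induction, $z_k$ takes the values $-1$ and $1$ alternately at the multiples of $2^{1-k}$, and is affine between them. Its slopes are $\pm2^k$ and its zeros are the odd multiples of $2^{-k}$.

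Call the intervals $(j2^{-m},(j+1)2^{-m})$, $0\le j<2^m$, the \emph{cells of level $m$}. On each of them $z_1,\dots,z_m$ have constant nonzero signs. Every sign vector occurs on exactly one cell, because $z_k$ has opposite signs on the two halves of each cell of level $k-1$.

Let $m=n-3$ and $x=(v-v(0))/(1-v(0))$, which increases from $0$ to $1$ over $[0,T]$. By \eqref{tent}, $z_k$ is affine in $(v,z_1^+,\dots,z_{k-1}^+)$. So $F=z_{m+1}-\frac12$ is the output of a network with $m$ units. Apply Theorem~\ref{embed} with tolerance $\zeta'=\min\{\zeta/2,\,2^{-m-1}\}$, and take either of the two markets.

At the $2^m+1$ points $x=j2^{-m}$, the output alternates between $-\frac32$ and $\frac12$. The unique maximizer at the corresponding times therefore alternates between $p^-$ and $p^+$. At the midpoint of each cell, $F=-\frac12$ and $|z_k|\ge2^{-m}>\zeta'$ for all $k\le m$. There the unique maximizer is $p^-$ and the client set is
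\[
\{k\le m:z_k>0\}\cup\{n-1,n\}.
\]
These $2^m$ sets are distinct. By continuity of the network, the same conclusions hold on small intervals around all these times, with the profit gap between $p^-$ and $p^+$ bounded away from zero.

\textbf{Step 2: uniqueness.} Replace $\sigma_{n-1}^2$ by $48+\nu$ and $\gamma_{n-1}$ by $16/(48+\nu)$, for a small $\nu>0$. This leaves \eqref{fp} unchanged and subtracts $\nu D_{n-1}^2/2$ from $\Pi$. The derivative $\partial_u\Pi$ changes by at most $\nu/16$. So for all small $\nu$, Step 2 of Appendix~\ref{appC} still leaves only $p^-$ and $p^+$ as possible maximizers. The conclusions of Step 1 above also persist, and the market keeps its type and is $\zeta$-close.

The profit at $p^+(t)$ does not depend on $\nu$, while the profit at $p^-(t)$ strictly decreases in $\nu$. The measurable sets of times at which the two tie are thus disjoint for different $\nu$. All but countably many of these sets are null. For such a $\nu$ the equilibrium is unique, by Proposition~\ref{static}.

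\textbf{Step 3: jumps.} We have $p^+-p^-\ge(3-\zeta')\varphi\ge11/4$. By Theorem~\ref{upper}, $p^*$ is continuous outside a finite set. On each interval of continuity it therefore equals $p^-$ throughout or $p^+$ throughout. Each of the $2^m$ alternations in Step 1 forces a jump of size at least $11/4$. \qed

\section{Proof of Corollary \ref{hard}}\label{appE}

Counting the satisfying assignments of a formula in conjunctive normal form is \#P-complete \citep{Val}. Let the formula have $d$ variables and $\mathcal N$ satisfying assignments. Adding a new variable with a clause that forces it to be true does not change $\mathcal N$. We may therefore assume that the all-false assignment fails and that $\zeta=2^{-d-6}\le1-v(0)$.

Put $x=(v-1+\zeta)/\zeta\le1$ and define $z_1,\dots,z_d$ by \eqref{tent}. Read variable $k$ as true when $z_k>0$. The cells of level $d$ then correspond bijectively to the assignments. For $x<0$ all $z_k$ are negative.

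Use a unit $z_k^+$ for each positive literal and a unit $(-z_k)^+$ for each negative literal. For each clause $c$, let $e_c$ be the sum of the units of its literals, and add the unit $(1-2^d\zeta^{-1}e_c)^+$. Take the output
\[
F=2\sum_c(1-2^d\zeta^{-1}e_c)^+-1 .
\]
This network has polynomial size, and $F\ge-1$ everywhere. On a cell whose assignment fails, and for $x<0$, some $e_c$ is zero and so $F\ge1$. Define the \emph{core} of a cell by removing a fraction $\zeta$ at each end. On a core, $|z_k|\ge2^{-d}\zeta$ for all $k$. Hence $F=-1$ on the core of every satisfying cell.

Apply Theorem~\ref{embed} with tolerance $\zeta$, and let $p$ be any equilibrium premium in either market. Put $u=v(p-22)$ and $\phi(u)=u-u^2/48$, so that $\phi(18)-\phi(15)=15/16$. Insurer $n$ retains $q_n=u/24$, and its integrand in Lemma~\ref{ent} is $f-\frac{\gamma_n}2|g|^2=11\varphi-\varphi^2\phi(u)$. Define
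\[
\omega_L(t)=\frac{\Pi(t,p(t))-3}{s},\qquad \omega_n(t)=\frac{16}{15}\big(\phi(18)-\phi(u(t))\big).
\]
By \eqref{value} and Lemma~\ref{ent},
\[
\CE_L=K_L+s\int_0^T\varphi^2\omega_L\,dt,\qquad \CE_n=K_I+\frac{15}{16}\int_0^T\varphi^2\omega_n\,dt .
\]
The constants $K_L$ and $K_I$ are elementary expressions in the fixed data. They and $\varrho$ can be computed to any number of digits in polynomial time.

By Theorem~\ref{embed}, each $\omega\in\{\omega_L,\omega_n\}$ has the following properties at almost every time. It lies in $[0,1+\zeta]$, it vanishes outside the satisfying cells, and it is at least $1-\zeta$ on their cores. Since $dt=\zeta\,dx/(\varrho v)$,
\[
\frac{2^d\varrho}{\zeta}\int_0^T\varphi^2\omega\,dt=2^d\int_0^1\omega\,v^{-3}dx\ \in\ \Big[(1-2\zeta)(1-\zeta)\mathcal N,\ \frac{1+\zeta}{(1-\zeta)^3}\,\mathcal N\Big].
\]
This number is within $5\zeta\mathcal N\le5/64$ of $\mathcal N$. As $\log(1/s)$ is polynomial in the size of the formula, polynomially many digits of either certainty equivalent determine $\mathcal N$. \qed

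\end{document}
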